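# Online Classification Against the Globally Best Space Partitioning in Subexponential Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online classification of an arbitrary stream in $\mathbb R^p$ against all classifiers that cut the feature space with $k$ hyperplanes and apply a separate linear classifier in each cell. This class contains oblique decision trees with $k$ splits, all Boolean functions of $k$ halfspaces, and ReLU networks with one hidden layer of $k$ units. We construct a deterministic algorithm whose number of mistakes and cost per instance are both $\exp(\tilde O(k^5\sqrt p))$ whenever some member of the class labels the stream. The margin may be doubly exponentially small, so arbitrary real weights on quantized features are covered. The best earlier bound of this type, $\exp(\sqrt p\,(\log p)^{O(k)})$, requires independent samples. We remove that requirement and reduce the dependence of the exponent on $k$ from exponential to polynomial. The main tool is a label-free self-organizing tree of ellipsoids, in which every failed attempt to isolate a cell halves a log-determinant potential. We also treat abrupt concept changes and bounded label noise.**

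***Index Terms*—Online learning, classification, self-organizing, tree, halfspaces, mistake bound.**

## I. Introduction

Piecewise linear classifiers are a standard way of modeling non-linear data streams. One partitions the feature space with hyperplanes and runs a linear classifier in each region. If the partition is known, the problem separates into linear ones. If it is not, a mistake does not reveal which hyperplane caused it, and the problem is no longer convex.

Ozkan, Vanli and Kozat [1] proposed a tree that moves its separating hyperplanes by gradient steps while competing with all of its own prunings. Their guarantee holds for every stream, but only relative to the partitions that the gradient steps happen to visit. They left global optimality open and suggested that statistical assumptions and convex relaxations could be used to reach it.

We compete with all partitions by $k$ hyperplanes at once, without a statistical assumption. On every stream labeled by such a classifier, our algorithm makes $\exp(\tilde O(k^5\sqrt p))$ mistakes and uses a comparable number of operations per instance. This is subexponential in the dimension for $k\le p^{1/10-\alpha}$, for any fixed $\alpha>0$. For trees, the depth may therefore be a constant multiple of $\log p$.

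The algorithm grows a tree of soft regions, one of which must fall almost entirely inside one cell of the unknown partition. The difficulty is that moving a region away from one hyperplane can push it onto another. We turn such failures into progress. A region pushed onto a hyperplane yields an ellipsoid that is thin in the direction of the unknown normal. If this ellipsoid is large in most directions, it localizes the normal. If it is small, it localizes the data it contains. In both cases a potential is halved, and the progress made on the other hyperplanes is kept.

### A. Related Work

Context tree weighting [2], [3] competes with all prunings of a given tree. The methods of [1], [4] also adapt the splits, by local optimization. The halving algorithm [5] competes with all partitions but is exponentially expensive.

Polynomial feature maps learn functions of halfspaces with small weights or a large margin [6], [7]. They fail for general weights [8]. Indeed, Bun and Juvekar [9] proved that every fixed feature map needs dimension $2^{\Omega(p)}$ for intersections of two halfspaces on $O(p)$-bit integer features. Our feature map changes with the stream and avoids this barrier.

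The closest work is that of Alman, Patel and Servedio [10]. They learn any function of $k$ halfspaces from independent samples of an arbitrary distribution, i.e., in the PAC model, in time $\exp(\sqrt p\,(\log p)^{O(k)})$. This is subexponential only for $k=O(\log p/\log\log p)$. Their algorithm accepts exact real inputs, whereas ours depends mildly on the precision. Lu [11] obtained $2^{O(\sqrt p)}$ for intersections of two halfspaces. Esfandiari and Hajiaghayi [12] learn larger classes on the Boolean cube, with arbitrary labels, in time $2^{O(p/\log\log p)}$. All three results assume independent samples, and under standard cryptographic assumptions efficient PAC learning does not imply efficient online learning [13]. In the other direction, statistical query algorithms need $p^{\Omega(k)}$ resources [14], so a power of $k$ in the exponent is to be expected.

We use several earlier ideas.

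- From [10] we take the plan of finding a nearly pure region by alternating Forster transforms [15] with Gaussian filters.
- Our online substitute for the Forster transform is a rescaling iteration of the kind used in [16], [17].
- Lemma 2 is a continuous form of the isolation argument of [18].
- Lemma 3 uses the positive factorization of the exponential kernel in [19].
- The halving step is modeled on the rank-halving argument of Nisan and Wigderson [20], with a log-determinant in place of the rank.
- The noise-tolerant update follows the reweighted leaky updates of [21], [22].

### B. Summary of Contributions

1) We give a deterministic online classifier with a subexponential mistake bound and running time against the globally best partitioning (Theorem 1). We know of no published online guarantee of this kind, even for a single split.
2) For quantized features, we improve the PAC exponent of [10] from $\sqrt p\,(\log p)^{O(k)}$ to $O(k^5\sqrt p\log^4(kp))$, for a larger class (Corollary 1).
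3) When labels are flipped with probability at most $\eta$, we obtain error rate $\eta+\epsilon$ (Theorem 2).

Section II describes the problem. Section III constructs and analyzes the algorithm. Section IV treats quantized, non-stationary and noisy data, and Section V concludes.

## II. Problem Description

At time $t$ we observe a unit vector $x_t\in\mathbb R^p$, $p\ge2$, predict $\hat y_t\in\{-1,1\}$, and receive the label $y_t$. The loss is $L_T=\sum_{t\le T}\mathbb 1_{\{\hat y_t\ne y_t\}}$. Offsets are included by appending a constant coordinate before normalization. We write $\log$ for the binary logarithm and set $\operatorname{sgn}0=1$.

A *$k$-partition classifier* $C$ consists of unit vectors $\phi_1,\dots,\phi_k$, called separators, and a unit vector $\psi_\sigma$ for each $\sigma\in\{-1,1\}^k$. Its output is

$$C(x)=\operatorname{sgn}\big(\psi_{\sigma(x)}^Tx\big),\qquad \sigma(x)=\big(\operatorname{sgn}\phi_1^Tx,\dots,\operatorname{sgn}\phi_k^Tx\big).$$

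For $0<\gamma\le1$, we say that $C$ *fits $(x,y)$ with margin $\gamma$* if its output at $x$ is $y$ and remains $y$ when each of its vectors is moved by less than $\gamma$. Let $L_T^\gamma(C)$ be the number of rounds $t\le T$ in which this fails. Some precision parameter is necessary, since even real thresholds on a line admit no finite mistake bound.

We count operations on real numbers, including elementary functions, at unit cost. The one-dimensional Gauss–Hermite quadrature rule is treated as precomputed.

### A. The Competition Class

A depth-$D$ tree of [1], with arbitrary separators and leaf classifiers, is a $k$-partition classifier with $k=2^D-1$. So is each of its prunings. For a tree, the margin is needed only at the separators on the path of $x$ and at its leaf.

Any Boolean function $F$ of $k$ halfspaces is obtained by taking $\psi_\sigma=F(\sigma)\sigma_1\phi_1$. The sign of a ReLU network with one hidden layer of $k$ units also belongs to the class, because the network is affine on each cell.

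## III. Ellipsoid Tree-Based Classifier

*Theorem 1:* Given $p$, $k$ and $\gamma$, Algorithm 1 is deterministic and satisfies, for every sequence and every $T$,

$$L_T<M\Big(1+\min_C L_T^\gamma(C)\Big).$$

The minimum is over all $k$-partition classifiers and, with $\ell=\log(kp)$,

$$\log M=O\Big(k^5\sqrt p\,\ell^4+k^3\ell^2\log\log\frac4\gamma\Big).\tag{1}$$

The algorithm uses $M^{O(1)}$ memory and $M^{O(1)}$ operations per instance, independently of $T$.

*Proof of Theorem 1 and Construction of the Algorithm:* The algorithm is a perceptron on features that organize themselves without looking at labels. We first state the property of these features.

A *stream* is a finite sequence of items $(x_t,w_t)$ with weights $w_t\in[0,1]$. Its weight is $\sum_tw_t$, and items of zero weight are ignored. For $0<\epsilon\le1$, let

$$\rho(z)=z\ \text{ for }z\ge0,\qquad \rho(z)=2z/\epsilon\ \text{ for }z<0.$$

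From now on, $\ell=\log(kp/\epsilon)$. Theorem 1 uses only $\epsilon=1$.

*Proposition 1:* Given $p,k,\gamma,\epsilon$ and a horizon $M$, there is an integer $N\ge2$ with

$$\log N=O\Big(k^3\ell^2\Big(k^2\sqrt p\,\ell^2+\log\log\frac{4M}\gamma\Big)\Big)\tag{2}$$

and a deterministic procedure with the following properties.

1) It reads a stream, using $N^{O(1)}$ memory and operations per item. It maintains maps $\Psi_{t,1},\dots,\Psi_{t,N}$ into the unit ball of $\mathbb R^p$, which depend only on the items before time $t$.
2) Suppose that the stream has at most $M$ items and weight $A\ge N$, and that some $k$-partition classifier fits every $(x_t,y_t)$ with margin $\gamma$. Then there are an index $R$, a time $\tau$ and a unit vector $v$ such that

$$\sum_{t\le\tau}w_t\,\rho\big(y_t\,v^T\Psi_{t,R}(x_t)\big)\ge A/N.\tag{3}$$

We prove the proposition in Sections III-A to III-E and complete the proof of the theorem in Section III-F.

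### A. Preliminaries and Online Rescaling

Fix a stream and a classifier as in Proposition 1. We may assume that each vector $\phi$ of the classifier, including each $\psi_\sigma$, satisfies

$$|\phi^Tx_t|\ge\gamma_0\triangleq\frac{\gamma}{4pM}\quad\text{for all }t.\tag{4}$$

To see this, add to $\phi$ a uniform random vector in $(-\gamma/\sqrt p,\gamma/\sqrt p)^p$. Since $x_t$ has a coordinate of magnitude at least $1/\sqrt p$, the perturbed inner product has density at most $p/(2\gamma)$. Its magnitude is thus at most $\gamma/(2pM)$ with probability at most $1/(2M)$. Some perturbation avoids this event for all $t$, and normalizing it gives (4). Doing this for each vector changes no label.

For a positive definite matrix $E$, we write $x\in E$ if $x^TE^{-1}x\le1$, and we call $E$ an ellipsoid. Then

$$\|\phi\|_E\triangleq(\phi^TE\phi)^{1/2}=\max_{x\in E}|\phi^Tx|.$$

The procedure is a tree. Each node passes an incoming item to some of its children, possibly multiplying its weight by a factor in $[0,1]$. The routing and the factors depend only on the feature vector and on earlier items. Nodes and ellipsoids are created between arrivals, and a node receives only items that arrive after its creation. Consequently, each lemma below can also be applied to a prefix of a stream.

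We use the parameters

$$\delta=\frac1{12\sqrt p},\qquad \kappa=\frac{\epsilon}{400p^2},\qquad \zeta=\frac\kappa{12k},\qquad \Lambda=\frac{5k}\delta\ln\frac1\zeta,$$

$$B=k\Lambda,\qquad K=2\lceil6B+2\rceil,\qquad H=\big(1+2\sqrt{KkpB}\big)^K,$$

$$n=\lceil11p\ln(1/\gamma_0)\rceil,\qquad c=\lceil2\log p\rceil+6,\qquad h=2c.$$

All elementary branching factors and losses of weight will be bounded by

$$Q=\Big\lceil\max\big\{32pn^2(1+\log M),\ (kp+1)^{2K},\ 4e^BH^2,\ 8k\big\}\Big\rceil.$$

Since $B$ and $K$ are $O(k^2\sqrt p\,\ell)$, we have

$$\log Q=O\big(k^2\sqrt p\,\ell^2+\log\log(4M/\gamma)\big).\tag{5}$$

The first routine, **Rescale**, makes one *run* for each $W\in\{1,2,4,\dots\}$ with $W\le M$. A run cuts its input into blocks $b=0,\dots,n-1$, closing a block as soon as its weight reaches $W$. It ignores all items after the last block. Starting from $S_0=I$, at the end of block $b$ it sets

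$$S_{b+1}=S_b+\Sigma_b,\qquad \Sigma_b=\operatorname*{avg}_{\text{block }b}\ \frac{xx^T}{x^TS_b^{-1}x},$$

where the average uses the item weights.

At the start of block $b$, the run creates the ellipsoids $2^{-a}S_b$ for $0\le a<n$, with one child for each. An item of the block goes to the child with the smallest of these ellipsoids that contains it. Since $\Sigma_b\preceq S_b$, we have $I\preceq S_b\preceq2^bI$. The selected index therefore satisfies

$$2^{-a-1}<x^TS_b^{-1}x\le2^{-a}.\tag{6}$$

A run has at most $n^2$ children, and Rescale has at most $Q$. We call an item *tight* for $\phi$ if its ellipsoid $E$ satisfies $\|\phi\|_E\le3\sqrt p\,|\phi^Tx|$.

*Lemma 1:* Let the input of Rescale have weight $A\ge Q$, and let the unit vector $\phi$ satisfy (4). In some run, the tight items have weight at least $A/(16p)$. Hence, if a set $G$ of items carries a fraction at least $1-\kappa$ of the input weight, some child receives tight items from $G$ of weight at least $A/Q$.

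*Proof:* Take the run with $A/(4n)<W\le A/(2n)$. A closed block has weight between $W$ and $2W$, so all $n$ blocks are completed. For an item in block $b$, put

$$\mu(x)=\frac{(\phi^Tx)^2}{(x^TS_b^{-1}x)(\phi^TS_b\phi)}\in[0,1],$$

and let $\mu_b$ be the block average of $\mu$. Then $\phi^TS_n\phi=\prod_b(1+\mu_b)$.

Since $\operatorname{tr}(S_b^{-1}\Sigma_b)=1$, each block at least doubles the determinant. Moreover, $S_n-I$ is a nonnegative combination of the matrices $x_tx_t^T$. Thus (4) gives

$$\phi^TS_n\phi\ge\gamma_0^2\,\frac{\operatorname{tr}S_n}p\ge\gamma_0^2(\det S_n)^{1/p}\ge\gamma_0^2\,2^{n/p}.$$

It follows that

$$\sum_b\mu_b\ge\frac np\ln2-2\ln\frac1{\gamma_0}\ge\frac n{2p}.$$

In block $b$, the items with $\mu\ge1/(4p)$ carry a fraction at least $\mu_b-1/(4p)$ of the weight. Their total weight is therefore at least $Wn/(4p)\ge A/(16p)$. By (6), each of them has $\|\phi\|_E^2\le8p(\phi^Tx)^2$ and is tight.

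The last assertion follows from $\kappa\le1/(32p)$ and $32pn^2\le Q$. $\square$

### B. Soft Splits

Consider a stream whose items lie in each of the ellipsoids $E_1,\dots,E_j$, where $j\le k$. For the analysis, define

$$z_i(x)=\phi_i^Tx/\|\phi_i\|_{E_i}\in[-1,1],\qquad i\le j.$$

An item is *clear* for this list of ellipsoids if $|z_i|\ge\delta$ for all $i\le j$. The stream is *pure* for the list if a fraction at least $1-\kappa$ of its weight consists of clear items with one common sign vector $(\operatorname{sgn}z_i)_{i\le j}$.

For $\lambda\in[0,\Lambda]^j$, let $\nu_\lambda$ be the probability distribution on the items proportional to $w_t\exp(\sum_i\lambda_iz_i(x_t))$.

*Lemma 2:* There is $\lambda\in[0,\Lambda]^j$ such that $\nu_\lambda(G)\ge1-\kappa/6$ for a set $G$ of one of the following forms:

a) $G=\{\sigma_iz_i>\delta\text{ for all }i\le j\}$, for some signs $\sigma_i$;

b) $G=\{|z_i|<2\delta\}$, for some $i\le j$.

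*Proof:* Fix all coordinates of $\lambda$ except $\lambda_i$. If the sets $\{z_i\ge2\delta\}$ and $\{z_i\le\delta\}$ both have positive weight, then

$$\frac{\partial}{\partial\lambda_i}\ln\frac{\nu_\lambda(z_i\ge2\delta)}{\nu_\lambda(z_i\le\delta)}=\mathbb E_{\nu_\lambda}[z_i\mid z_i\ge2\delta]-\mathbb E_{\nu_\lambda}[z_i\mid z_i\le\delta]\ge\delta.$$

Both sets can therefore have probability above $\zeta$ only for $\lambda_i$ in an interval of length $2\ln(1/\zeta)/\delta$. The same holds for the pair $\{z_i\ge-\delta\}$, $\{z_i\le-2\delta\}$. A uniformly random $\lambda$ meets one of these $2j$ exceptional events with probability at most $4k\ln(1/\zeta)/(\delta\Lambda)<1$. Choose a $\lambda$ that avoids them all.

For each $i$, we then have

$$\nu_\lambda(z_i\le\delta)\le\zeta,\quad\text{or}\quad\nu_\lambda(z_i\ge-\delta)\le\zeta,\quad\text{or}\quad\nu_\lambda(|z_i|\ge2\delta)\le2\zeta.$$

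If the third case occurs for some $i$, we obtain b). Otherwise a union bound gives a). $\square$

The distribution $\nu_\lambda$ depends on the unknown separators. We replace it by a fixed family of filters.

Let $\mathcal G\subset[-2\sqrt K,2\sqrt K]^{kp}$ be a set of at most $(kp+1)^{2K}$ points, with probabilities $\omega_g$ that reproduce the standard Gaussian moments of total degree at most $2K$. To construct it, use the $(K+1)$-point Gauss–Hermite rule. This rule has positive weights and nodes in $[-2\sqrt K,2\sqrt K]$, and it is exact up to degree $2K+1$. Add the coordinates one at a time. After each product, reduce the support by Carathéodory elimination while preserving the moments. This takes $Q^{O(1)}$ operations.

Let $P(s)=\sum_{a=0}^Ks^a/a!$. Since $K$ is even, $0<P(s)\le(1+|s|)^K$ for all real $s$. Define

$$u(x)=\sqrt\Lambda\,\big(E_1^{-1/2}x,\dots,E_j^{-1/2}x,0,\dots,0\big)\in\mathbb R^{kp},$$

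so that $\|u(x)\|^2\le B$. *Filter $g\in\mathcal G$* multiplies the weight of an item by

$$F_g(x)=e^{-\|u(x)\|^2/2}\,P\big(g^Tu(x)\big)/H\in[0,1].$$

*Lemma 3:* Let the stream have weight $A>0$, and let $\nu_\lambda(G)\ge1-\kappa/6$ for some $\lambda\in[0,\Lambda]^j$. Then some filtered stream has weight at least $A/Q$, and $G$ carries a fraction at least $1-\kappa$ of it.

*Proof:* Let $v\in\mathbb R^{kp}$ have the blocks $\lambda_iE_i^{1/2}\phi_i/(\sqrt\Lambda\,\|\phi_i\|_{E_i})$, followed by zeros. Then $\|v\|^2\le B$ and $u^Tv=\sum_i\lambda_iz_i$.

We have $|P(s)-e^s|\le2^{-K}e^{2|s|}$ and $P(s)\le e^{|s|}$. For a standard Gaussian vector $g$, this gives

$$\Big|\mathbb E\big[P(g^Tu)P(g^Tv)\big]-e^{\|u+v\|^2/2}\Big|\le2^{1-K}\,\mathbb E\,e^{2|g^Tu|+2|g^Tv|}\le2^{3-K}e^{8B}\le\frac12.$$

The expectation on the left is reproduced exactly by $\mathcal G$. Put $\beta_g=H\omega_ge^{-\|v\|^2/2}P(g^Tv)\ge0$. Then $\sum_g\beta_g\le H^2$, and since $e^{\|u+v\|^2/2}\ge1$,

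$$\tfrac12e^{u(x)^Tv}\le\sum_g\beta_gF_g(x)\le\tfrac32e^{u(x)^Tv}.$$

Let $\Gamma=\sum_tw_te^{u(x_t)^Tv}\ge Ae^{-B}$. Let $A_g$ be the weight after filter $g$, and let $A_g'$ be the part of it outside $G$. Then

$$\sum_g\beta_g\big(A_g-A_g'/\kappa\big)\ge\Gamma/2-\Gamma/4=\Gamma/4.$$

Some $g$ therefore has $A_g-A'_g/\kappa\ge\Gamma/(4H^2)\ge A/Q$, which gives both claims. $\square$

### C. A Pure Region or a Thin Ellipsoid

The routine **Descend**$(E_1,\dots,E_j)$ is a tree with $kh$ levels. Each node holds a list of $j$ ellipsoids that contain its items, and the root holds the given list. A node acts as follows.

1) It applies every filter, built from its own list, to its stream. Each filtered stream, together with the list, is an *output* of Descend.
2) It runs Rescale on each of these outputs.
3) Unless it is on the last level, it creates a node for every ellipsoid $Z$ produced by Rescale and every $i\le j$. This node receives the items that Rescale sends to $Z$. In its list, the $i$th ellipsoid is replaced by $Z$.

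A node has at most $Q$ outputs, $Q^2$ ellipsoids and $Q^3$ successors. Thus Descend has at most

$$Q_1\triangleq Q^{3kh}$$

outputs and creates at most $Q_1$ ellipsoids.

*Lemma 4:* If the input of Descend has weight $A\ge Q_1$, then at least one of the following holds.

a) Some output has weight at least $A/Q_1$ and is pure for its list.

b) For some $i\le j$, Descend has created an ellipsoid $Z$ with $\|\phi_i\|_Z\le2^{-h}\|\phi_i\|_{E_i}$. Moreover, $Z$ contains an input item that arrived after $Z$ was created.

*Proof:* Apply Lemmas 2 and 3 at the root. In case a) of Lemma 2, we obtain a pure output.

In case b), we obtain an output in which $|z_i|<2\delta$ on a fraction at least $1-\kappa$ of the weight. By Lemma 1, some ellipsoid $Z$ receives items that satisfy this inequality and are tight for $\phi_i$, of weight at least $A/Q^2$. Any one of these items shows that

$$\|\phi_i\|_Z\le3\sqrt p\cdot2\delta\,\|\phi_i\|_{E_i}=\tfrac12\|\phi_i\|_{E_i}.$$

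Continue at the node for $(Z,i)$.

Each level divides the weight by at most $Q^2$, so the weight stays above $Q$ and Lemma 1 remains applicable. If no pure output is found on any of the $kh$ levels, the width for some index has been halved at least $h$ times. This gives b). $\square$

*Remark 1:* Continuing the descent would eventually give a pure output, because (4) limits how thin an occupied ellipsoid can be. However, this could take about $k\log(1/\gamma)$ levels, and $\log(1/\gamma)$ can exceed $p$ even for binary features. The next routine avoids this cost.

### D. Halving the Uncertainty

For positive definite matrices $X$ and $V$, define

$$\Phi(X,V)=\log\det(V+X)-\log\det V.$$

The ellipsoid $X$ will contain the data, and the separator will be small on $V$. Considering the largest eigenvalue of $V^{-1/2}XV^{-1/2}$ gives

$$\Phi(X,V)\ge\log\big(1+\|\phi\|_X^2/\|\phi\|_V^2\big)\quad\text{for all }\phi\ne0.\tag{7}$$

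Given another ellipsoid $Z$, let $\tilde Z=2(Z^{-1}+X^{-1})^{-1}$. Every point that lies in both $Z$ and $X$ lies in $\tilde Z$. Also $\tilde Z\preceq2Z$ and $\tilde Z\preceq2X$. Therefore

$$\Phi(\tilde Z,3V)+\Phi(X,3V+\tilde Z)=\log\frac{\det(3V+\tilde Z+X)}{\det(3V)}\le\Phi(X,V).\tag{8}$$

Thus the potential is halved either by replacing $(X,V)$ with $(\tilde Z,3V)$ or by replacing it with $(X,3V+\tilde Z)$.

The routine **Split**$(E_1,\dots,E_j)$ is a tree with levels $0,\dots,kc$. Each node holds pairs $(X_i,V_i)$ for $i\le j$, and the root holds $(E_i,4^{-h}E_i)$. Every node runs its own copy of Descend$(E_1,\dots,E_j)$. The outputs of all these copies are the *outputs* of Split.

Suppose that the copy of Descend at a node of level less than $kc$ creates an ellipsoid $Z$. For each $i\le j$, the node forms $\tilde Z$ from $Z$ and $X_i$, and creates one child of one of two types.

- If $\Phi(\tilde Z,3V_i)\le\Phi(X_i,V_i)/2$, it creates a *data child*, whose $i$th pair is $(\tilde Z,3V_i)$. This child receives all later items of the node that lie in $Z$. These items are *withheld* from the node's copy of Descend.
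- Otherwise it creates a *separator child*, whose $i$th pair is $(X_i,3V_i+\tilde Z)$. This child receives all later items of the node.

The other pairs are inherited unchanged. In both cases the items of the child lie in all of its ellipsoids $X_i$, and by (8) its $i$th potential is at most half that of its parent.

A node has at most $kQ_1$ children. Hence Split has at most

$$Q_2\triangleq Q_1^{2kc+2}$$

outputs.

*Lemma 5:* Suppose that the input of Split lies in $E_1,\dots,E_j$, and that its clear items have weight $A\ge Q_2$. Then some prefix of some output has weight at least $A/Q_2$ and is pure for the list of that output.

*Proof:* Throughout this proof, "clear" refers to the original list. Put $\alpha_i=\|\phi_i\|_{E_i}$. For a node, let $c_i$ be the number of times its $i$th pair has changed since the root, so that its level is $l=\sum_ic_i$. Call the node *valid* if it receives clear weight at least $A/Q_1^{2l}$ and

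$$\|\phi_i\|_{V_i}^2\le(2\cdot3^{c_i}-1)\,4^{-h}\alpha_i^2\quad\text{for all }i\le j.\tag{9}$$

The root is valid.

*No valid node has $c_i=c$.* The initial potential is

$$p\log(1+4^h)\le p(4c+1)<2^c,$$

so such a node would have $\Phi(X_i,V_i)<1$. On the other hand, $X_i$ contains a clear item, which gives $\|\phi_i\|_{X_i}\ge\delta\alpha_i$. By (9) and $2^c\ge64p^2$,

$$\|\phi_i\|_{V_i}^2\le2(3/16)^c\alpha_i^2\le\delta^2\alpha_i^2.$$

Hence (7) gives $\Phi(X_i,V_i)\ge1$, a contradiction.

*A valid node with all $c_i<c$ yields the required output or has a valid child.* Its level is less than $kc$, so its clear weight $A'$ is at least $Q_1^2$. There are two cases.

Suppose first that clear weight at least $A'/2$ is withheld from Descend. Then some data child receives clear weight at least $A'/(2kQ_1)\ge A'/Q_1^2$. Tripling $V_i$ preserves (9), so this child is valid.

Suppose instead that clear weight more than $A'/2$ reaches Descend. Stop at the first time when Descend has received clear weight at least $A'/4$, and apply Lemma 4 to its input up to that time. In case a), we obtain a pure prefix of weight at least $A'/(4Q_1)\ge A/Q_2$, as required.

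In case b), we obtain an index $i$ and an ellipsoid $Z$ with $\|\phi_i\|_Z\le2^{-h}\alpha_i$. An item in $Z$ reached Descend after $Z$ was created. That item would have been withheld if the child for $(Z,i)$ were a data child, so it is a separator child. It satisfies (9), because

$$\|\phi_i\|_{3V_i+\tilde Z}^2\le\big(3(2\cdot3^{c_i}-1)+2\big)4^{-h}\alpha_i^2=(2\cdot3^{c_i+1}-1)\,4^{-h}\alpha_i^2.$$

This child receives all items of the node after the stopping time. Their clear weight is at least $A'/2-A'/4-1\ge A'/8\ge A'/Q_1^2$. Thus it is valid.

Now follow valid children from the root. No counter can reach $c$, so the path must end at the required output. $\square$

*Remark 2:* A failure at separator $i$ changes only the pair $(X_i,V_i)$. The numbers of failures for different separators therefore add. In [10], improving one halfspace can undo the work on the later ones, which makes the exponent grow exponentially with $k$.

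### E. The Complete Tree

The complete tree has $k$ stages. A node of stage $j$ holds a stream and a list $E_1,\dots,E_{j-1}$ of ellipsoids that contain its items. The root belongs to stage $1$ and holds the input stream and the empty list.

A node of stage $j\le k$ runs Rescale. For each resulting ellipsoid $E_j$, it runs Split$(E_1,\dots,E_j)$ on the items sent to $E_j$. Each output of Split, with its list, becomes a node of stage $j+1$.

A node of stage $k+1$ runs Rescale once more, and the resulting children are the *leaves*. Put

$$N=Q^2(QQ_2)^k.$$

There are at most $N$ leaves and $N^{O(1)}$ nodes. Since $\log N=O(k^3c^2\log Q)$, the bound (2) follows from (5).

Number the leaves in order of creation. For a leaf $R$ with ellipsoid $E_R$, let $a_{t,R}(x)\in[0,1]$ be the product of the routing indicators and filter factors that an item $x$ arriving at time $t$ would meet on the path to $R$. Define

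$$\Psi_{t,R}(x)=a_{t,R}(x)\,E_R^{-1/2}x,$$

and let $\Psi_{t,R}=0$ if $R$ does not yet exist. These maps satisfy the first assertion of Proposition 1.

For the second assertion, we prove the following by induction on $j=0,\dots,k$: some prefix of the stream at some node of stage $j+1$ is pure and has weight at least $A/(QQ_2)^j$.

For $j=0$ this is trivial. Suppose it holds for $j-1$, and discard all items after the corresponding prefix. Apply Lemma 1 to $\phi_j$, with $G$ the set of clear items. Since $1/(3\sqrt p)\ge\delta$, a tight item of $G$ is clear for the extended list. Some copy of Split therefore receives clear weight at least $A/(Q(QQ_2)^{j-1})\ge Q_2$. Lemma 5 completes the induction step.

We thus obtain, at a node of stage $k+1$, a prefix of weight $A'\ge Q^2A/N$. A fraction at least $1-\kappa$ of this weight lies in one cell $\sigma$, where $y_t=\operatorname{sgn}\psi_\sigma^Tx_t$. Let $\tau$ be the end of the prefix.

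Apply Lemma 1 to $\psi_\sigma$. For each leaf $R$ of the run that it provides, let $v_R=E_R^{1/2}\psi_\sigma/\|\psi_\sigma\|_{E_R}$. An item reaches at most one leaf of this run. There, the quantity $y_tv_R^TE_R^{-1/2}x_t$ is

- at least $1/(3\sqrt p)$ for tight items in the cell, whose weight is at least $A'/(32p)$;
- nonnegative for the other items in the cell;
- at least $-1$ for items outside the cell, whose weight is at most $\kappa A'$.

Since $\rho$ is positively homogeneous, summing over these leaves gives

$$\sum_R\sum_{t\le\tau}w_t\,\rho\big(y_tv_R^T\Psi_{t,R}(x_t)\big)\ge\frac{A'}{96p^{3/2}}-\frac{2\kappa A'}\epsilon\ge\frac{A'}{192p^{3/2}}\ge\frac{A'}Q.$$

There are at most $Q$ such leaves, so one of them contributes at least $A'/Q^2\ge A/N$. This proves Proposition 1. $\square$

### F. Definition of the Algorithm and Its Mistake Bound

Let $M$ be the least integer such that

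$$M\ge(4N/\epsilon)^5,\tag{10}$$

where $N$ is the value given by Proposition 1 for the horizon $M$. By (2), the dependence of $N$ on $M$ is only through a factor $(\log M)^{O(k^3\ell^2)}$. Hence such an $M$ exists and satisfies (1).

Write $\Psi(x)\in\mathbb R^{pN}$ for the concatenation of the current leaf features, so that $\|\Psi(x)\|^2\le N$.

**Algorithm 1:** Ellipsoid Tree Classifier.

1. Initialize the tree with $\epsilon=1$ and horizon $M$. Set $\theta\leftarrow0$.
2. Receive $x_t$ and predict $\hat y_t=\operatorname{sgn}\theta^T\Psi(x_t)$.
3. If $\hat y_t\ne y_t$, set $\theta\leftarrow\theta+y_t\Psi(x_t)$, and then give the item $(x_t,1)$ to the tree.
4. If $M$ mistakes have occurred since the last initialization, go to step 1. Otherwise go to step 2.

Call the period between two initializations an *epoch*. At each update we have $y_t\theta^T\Psi(x_t)\le0$. Therefore $\|\theta\|^2\le NM$ throughout an epoch.

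Suppose that one classifier fits all $M$ mistaken examples of a completed epoch with margin $\gamma$. Apply Proposition 1 to these examples, with $A=M$. Since $\rho(z)\le z$, inequality (3) shows that $\|\theta\|\ge M/N$ at some time in the epoch. This implies $M\le N^3$, contrary to (10).

Hence, for every $C$, each completed epoch contains a round counted by $L_T^\gamma(C)$. The unfinished epoch has fewer than $M$ mistakes. This proves Theorem 1. $\square$

## IV. Quantized, Non-Stationary and Noisy Data

### A. Quantized Data

*Corollary 1:* Let the raw features lie in $\{-2^L,\dots,2^L\}^{p-1}$, where $1\le L\le2^{\sqrt p}$. Every $k$-partition classifier, with arbitrary real weights and offsets, can be learned online with

$$\exp\big(O(k^5\sqrt p\,\log^4(kp))\big)$$

mistakes and operations per instance. It can be PAC learned under every distribution in time polynomial in this quantity, the inverse accuracy and the logarithm of the inverse failure probability.

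*Proof:* Append the coordinate $1$ to each raw vector. Each linear form of the classifier defines signs $s(x)$ on the grid. A small increase of its offset makes all these signs strict. The polyhedron

$$\{\phi:\ s(x)\,\phi^Tx\ge1\text{ for all grid points }x\}$$

is therefore nonempty. It has a vertex, because the grid spans $\mathbb R^p$. By Cramer's rule, the entries of this vertex have magnitude at most $p!\,2^{Lp}$.

After normalization, we obtain an equivalent classifier with margin $\gamma=1/(p\cdot p!\cdot2^{L(p+1)})$ on the whole grid. Then $\log\log(4/\gamma)=O(\sqrt p)$, and Theorem 1 gives the first claim. The second follows from the standard conversion of mistake bounds into PAC guarantees [5], [23]. $\square$

### B. Concept Changes and Multiple Classes

Suppose that the comparator changes $r$ times, at unknown times and to arbitrary new partitions. Suppose also that there are $m$ rounds in which the current comparator does not fit the example with margin $\gamma$. By Section III-F, every completed epoch contains a change or one of these rounds. Algorithm 1 thus satisfies

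$$L_T<M(1+m+r).$$

If the cells carry labels from a set of $Y$ classes, each bit of the label is a Boolean function of the $k$ halfspaces. Running one learner per bit multiplies the bounds of Corollary 1 by $\lceil\log Y\rceil$.

### C. Noisy Labels

The factor $M$ in Theorem 1 makes its bound vacuous at a constant noise rate. Random noise can be handled without this loss.

*Theorem 2:* Suppose that a $k$-partition classifier fits every $(x_t,y_t^*)$ with margin $\gamma$. The features may be chosen adaptively. Suppose that, conditionally on the past and on $x_t$, the observed label $y_t$ differs from $y_t^*$ with probability at most $\eta$. For every $\epsilon>0$ with $\eta+\epsilon\le1/2$, a deterministic online algorithm achieves

$$\mathbb E L_T\le(\eta+\epsilon)T+M\quad\text{for all }T,$$

with $M^{O(1)}$ operations per instance. Here $M$ satisfies (1) with $\ell=\log(kp/\epsilon)$.

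If every flip has probability exactly $\eta$, no predictor has expected loss below $\eta T$. The average regret is then at most $\epsilon+M/T$.

*Proof:* Choose $M$ by (10) and restart every $M$ rounds. It suffices to bound the expected loss of a complete epoch by $(\eta+\epsilon)M$.

Put $\bar\eta=\eta+\epsilon/2$, and let $\Psi_t$ be the current feature vector of $x_t$. Compute $s_t=\theta^T\Psi_t$ and predict $\hat y_t=\operatorname{sgn}s_t$. Let $e_t=\mathbb 1_{\{\hat y_t\ne y_t\}}$, and define

$$w_t=\frac1{\max(1,|s_t|)},\qquad d_t=\hat y_t(\bar\eta-e_t)=\frac{y_t-(1-2\bar\eta)\hat y_t}2.$$

Update $\theta\leftarrow\theta+w_td_t\Psi_t$, and give the item $(x_t,w_t)$ to the tree. Let $A=\sum_tw_t$.

In round $t$, the quantity $\|\theta\|^2$ increases by at most

$$2\min(|s_t|,1)(\bar\eta-e_t)+Nw_t.$$

Hence $\|\theta\|^2\le2NM$ at all times. At the end of the epoch $\|\theta\|^2\ge0$, and there are at most $A$ rounds with $|s_t|<1$. Therefore

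$$\sum_t(e_t-\bar\eta)\le NA/2+A\le NA.\tag{11}$$

It remains to bound $A$. Let $\bar d_t$ be the mean of $d_t$ given the past and $x_t$. The second formula for $d_t$ shows that $\epsilon/2\le y_t^*\bar d_t\le1$. Thus $\bar d_tz\ge(\epsilon/2)\,\rho(y_t^*z)$ for every real $z$.

By Doob's inequality, the random variable

$$\Xi=\max_\tau\Big\|\sum_{t\le\tau}w_t(d_t-\bar d_t)\Psi_t\Big\|$$

satisfies $\mathbb E\,\Xi\le2\sqrt{NM}$. Proposition 1 holds for every realized stream, so we may apply it with the labels $y_t^*$. If $A\ge N$, it gives a time at which

$$\sqrt{2NM}\ge\|\theta\|\ge\frac{\epsilon A}{2N}-\Xi.$$

Consequently,

$$\mathbb EA\le N+\frac{2N}\epsilon\big(\sqrt{2NM}+2\sqrt{NM}\big)\le\frac{8N^{3/2}\sqrt M}\epsilon.$$

By (10) and (11), the expected loss of the epoch is at most $\bar\eta M+8N^{5/2}\sqrt M/\epsilon\le(\eta+\epsilon)M$. $\square$

## V. Conclusion

We have shown that streams labeled by an unknown partitioning with $k$ hyperplanes and local linear classifiers can be learned online at cost $\exp(\tilde O(k^5\sqrt p))$, with no assumption on how the features are generated. The same bound holds for PAC learning on quantized features. There it extends the range of exponents $p^{1-\Omega(1)}$ from fewer than logarithmically many hyperplanes to polynomially many.

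The result has several limits. The algorithm is far too expensive for practical use, and it predicts labels without returning the partition. Against adversarial label errors, it gives a multiplicative bound rather than vanishing regret. We have not analyzed rounding errors or optimized the power of $k$. The main remaining question is whether the factor $\sqrt p$ in the exponent is necessary.
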